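# When Source Samples Beat Target Samples: Nearly Horizon-Free Reinforcement Learning from Reweighted Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a transferred sample can be worth in reinforcement learning (RL). Analyses of importance weighted transfer charge for the variance of the weights, so a source sample counts for at most one target sample. We show that it can count for arbitrarily many.

Consider a target task with $S$ states, $A$ actions, known rewards, horizon $H=1/(1-\gamma)$ and values scaled to $[0,1]$. With a generative model of the target, an $\varepsilon$-optimal policy costs $\widetilde\Theta(SAH/\varepsilon^2)$ samples. Suppose the learner can instead sample, at any state-action pair, from sources whose transition probabilities are those of the target, multiplied by factors of its choice and renormalized. We give an algorithm that uses $\widetilde O(S^3A/\varepsilon^2+S^4A+S^2A\log\log H)$ samples. We also prove that, for $S\ge5$, $A\geq 2$, large $H$ and small $\varepsilon$, every algorithm needs $\Omega(SA\min\{H,S^2\}/\varepsilon^2+\log\log H)$.

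If the only source is the target run at a known inverse temperature $\beta\le1$, with weights estimated from data, the optimal dependence on the horizon is $H^\beta/\beta^2$. On general state spaces whose transitions are known mixtures of those at $d$ anchor pairs, chosen sources give a bound polynomial in $d$, $1/\varepsilon$ and $\log H$.

## 1. Introduction

Transfer in RL aims to lower the cost of solving a *target task* by drawing on related *source tasks*. The most direct way is to reuse their transitions. Lazaric et al. (2008) select the samples that resemble target samples, and Lazaric & Restelli (2011) analyze the bias of pooling tasks. Tirinzoni et al. (2018) correct this bias with Importance Weighted Fitted Q-Iteration (IWFQI), which weights each transition by the ratio of its probabilities under the target and the source.

These works treat a source sample as a substitute for a target sample. The bound for IWFQI, for instance, grows with the second moment of the weights, which is smallest when the source equals the target. Transfer then helps only because source samples are cheap.

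This leaves a basic question open. If all samples cost the same, is the target the best task from which to learn the target? If not, how much better can a source be?

We answer both questions for sources that reweight the transitions of the target. Examples are a system whose unknown event rates can be accelerated by known factors, and a simulator that accepts a bias on its logits. The learner knows the factors but not the transition probabilities, and it can sample at any state-action pair.

What such sources save is the horizon. For finite tasks with known rewards, fixed $S\ge5$ and $A\ge2$, and fixed small $\varepsilon$, we obtain the following optimal orders.

| Where the samples come from | Dependence on $H$ |
|---|---|
| The target | $H$ |
| The target at inverse temperature $\beta\le 1$ | $H^\beta/\beta^2$ |
| The target at the best such temperature | $\log^2H$ |
| Reweightings chosen by the learner | $\log\log H$, up to a factor $\log\log\log H$ |

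Our main result (Theorems 1 and 2) also determines the dependence on $S$, $A$ and $\varepsilon$ in the last row. The horizon is replaced by $T^2$, where $T$ is the expected distance that the optimal value travels along a trajectory. We prove that $T=O(\min\{S,\sqrt H\})$ for every task, and that no choice of reweightings improves the leading term $SAT^2/\varepsilon^2$ beyond logarithms.

This yields a bound for average-reward MDPs that involves no mixing time, diameter or span, and is doubly logarithmic in the smallest transition probability (Corollary 2). Theorem 3 extends the saving to anchor models on continuous state spaces. Theorem 4 treats estimated weights.

## 2. Preliminaries

We first fix notation and then describe the sources available to the learner.

**Notation.** We write $u_+=\max\{u,0\}$ and $u_-=(-u)_+$. The letter $c$ denotes positive universal constants. Unless stated otherwise, $\widetilde O$ hides logarithms of $S$, $A$, $1/\varepsilon$ and $1/\delta$, and a factor $\log\log\log H$ in terms that contain $\log\log H$.

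**Markov Decision Process.** The target has a set $\mathcal S$ of $S$ states, $A$ actions, an unknown kernel $P$, a known reward $r\in[0,1]$ and a discount factor $\gamma<1$. We write $x=(s,a)$ and $H=1/(1-\gamma)$. Each pair has at most $D\le S$ possible successors, and the learner does not know which they are. For a function $f$ of the pair and a stationary policy $\pi$, let

$$\langle f\rangle^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tf(x_t)\,\Big|\,s_0=s\Big].$$

Values are normalized: $V^\pi=\langle r\rangle^\pi/H\in[0,1]$. A policy is *$\varepsilon$-optimal* if $V^*-V^\pi\le\varepsilon$ at every state. An error $\varepsilon$ here is an error $H\varepsilon$ on the usual scale. The familiar cubic rate for a generative model therefore reads $SAH/\varepsilon^2$.

**Drift and motion.** We view discounting as termination. From $x$, the process moves to $y\in\mathcal S$ with probability $p_x(y)=\gamma P(y|x)$. It moves to terminal points $\top$ and $\bot$ with probabilities $r(x)/H$ and $(1-r(x))/H$. For a function $F$ on $\mathcal S\cup\{\top,\bot\}$, define its *drift* and *motion* at $x=(s,a)$ by

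$$b_x(F)=\sum_yp_x(y)\big(F(y)-F(s)\big),\qquad m_x(F)=\sum_yp_x(y)\big|F(y)-F(s)\big|.$$

Value functions and their estimates are extended by $V(\top)=1$ and $V(\bot)=0$. The Bellman equation becomes $\max_ab_{s,a}(V^*)=0$. Telescoping gives, for any $V$ so extended,

$$V^\pi-V=\langle b(V)\rangle^\pi.\tag{1}$$

The *value variation* of the target is

$$T=\max_{\pi,s}\ \langle m(V^*)\rangle^\pi(s).$$

**Transfer settings.** Every bounded positive function $g$ of the next state defines a source task with kernel

$$P_g(y|x)=\frac{g(y)P(y|x)}{Z_g(x)},\qquad Z_g(x)=\sum_yg(y)P(y|x).$$

To draw one sample, the learner chooses $x$ and $g$ and observes $y\sim P_g(\cdot|x)$. The choice $g\equiv1$ gives a target sample. The importance weight is $Z_g(x)/g(y)$. Its normalizer $Z_g(x)$ is *not* revealed.

We count all samples, whichever task they come from. In lower bounds, a learner draws at most $N$ samples adaptively and returns a stationary policy, possibly randomized. It *succeeds* on a target if this policy is $\varepsilon$-optimal with probability at least $7/8$.

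## 3. Importance Weights for Source Design

Consider a state that is left with probability $1/H$ per step, towards either a good or a bad outcome. Only one target sample in $H$ says anything about its value. A source that makes leaving likely has no such waste. This suggests choosing sources so that expectations are estimated with small *relative* error.

The following procedure estimates $\mu=\mathbb E_{y\sim P(\cdot|x)}f(y)$ for a function $f$ with values in $[0,1]$. Let $g_j=1+2^jf$. Under the source $g_j$, the statistic $1-1/g_j(y)\in[0,1]$ has mean

$$a_j=\frac{2^j\mu}{1+2^j\mu}.$$

**Procedure $\mathrm{Mean}(x,f,\eta,\zeta)$.** To test an index $j$, estimate $a_j$ to within $1/8$. Call $j$ *high* if the estimate is at least $1/2$, and *low* otherwise.

1. If $J=\lceil\log_2(2/\zeta)\rceil$ is low, return $0$.
2. Otherwise, bisect to find a high $j\in\{0,\dots,J\}$ such that $j=0$ or $j-1$ is low.
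3. Draw fresh samples $y_i$ from the source $g_j$ and return the self-normalized importance weighted average
$$\widehat\mu=\frac{\sum_if(y_i)/g_j(y_i)}{\sum_i1/g_j(y_i)}.$$

**Lemma 1.** *Let $\eta,\zeta,\delta\in(0,1/2]$ and $\Lambda=\log_2\log_2(8/\zeta)$. On any state space, the procedure returns $\widehat\mu\in[0,1]$ with $|\widehat\mu-\mu|\le\eta\mu+\zeta$, with probability at least $1-\delta$. Steps 1 and 2 take $O(\Lambda\log(\Lambda/\delta))$ samples. Step 3 takes $O(\eta^{-2}\log(1/\delta))$ samples and is reached only if $\mu>0$.*

Estimating every entry of $P$ to the final accuracy would multiply the leading cost by $D$. Algorithm 1 estimates the entries only coarsely. It spends its accurate samples on two numbers per pair, the expected rise and the expected fall of the current value estimate. The coarse model is used only to compute a correction.

> **Algorithm 1: Value iteration with designed sources**
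>
> **Input:** an accuracy $\eta\le\eta_0:=1/(24S)$ and a confidence level $\delta$, split evenly among the calls to $\mathrm{Mean}$.
>
> Set $K=\lceil\log_2(1/\eta)\rceil$, $\ \zeta=\eta/(S(3H)^{K+1})$, and $V_0=0$ on $\mathcal S$.
>
> For all $x,y$, let $\widetilde P(y|x)=\mathrm{Mean}(x,\mathbf 1_{\{y\}},\eta_0,\zeta)$.
>
> **For** $k=0,\dots,K-1$, with $B_k=(3H)^k$:
>
> 1. For each $x=(s,a)$, compute
> $$\widehat\mu_\pm=\mathrm{Mean}\Big(x,\ \frac{(V_k(\cdot)-V_k(s))_\pm}{2B_k},\ \eta,\ \zeta\Big),\qquad \widehat b_x=\frac{r(x)-V_k(s)}H+2\gamma B_k(\widehat\mu_+-\widehat\mu_-).$$
> 2. Find $U:\mathcal S\to\mathbb R$ such that, for every $s$,
> $$\max_a\Big\{\widehat b_{s,a}+\gamma\sum_y\widetilde P(y|s,a)\big(U(y)-U(s)\big)-\frac{U(s)}H\Big\}=0.\tag{2}$$
> 3. Set $V_{k+1}=V_k+U$, and let $\pi_{k+1}$ choose the maximizing actions in (2).
>
> **Output:** $\pi_K$.

After each row is divided by its total mass, (2) is the Bellman equation of a finite MDP in which every action has a positive probability of terminating. It therefore has a unique solution, which a linear program finds.

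## 4. Theoretical Analysis

With these sources, the error in a drift is proportional to the corresponding motion. Errors thus accumulate with the distance that the value travels, however long the travel takes. The next lemma bounds this distance. All proofs are in the appendices.

**Lemma 2.** *Let $F$ be any function on $\mathcal S\cup\{\top,\bot\}$ and let $\Psi(v)=\sum_{z\in\mathcal S}\min\{v,F(z)\}$. For each $x$ there is $\sigma\in[0,S]$ with*

$$b_x(\Psi\circ F)\le\sigma\,b_x(F)-\tfrac12m_x(F).\tag{3}$$

*If $F\ge0$ at the terminal points, then for every $\pi$ and $s$,*

$$\langle m(F)\rangle^\pi(s)\le2S\big(F(s)_++\langle b(F)_+\rangle^\pi(s)\big).\tag{4}$$

*Moreover, $T\le\min\{2S,\sqrt{3H}\}$.*

We can now state the main upper bound.

**Theorem 1.** *In the setting of Section 2, let $\eta\le1/(24S)$, $\delta\le1/2$ and $\Lambda=\log\log(SH/\eta)$. With probability at least $1-\delta$, Algorithm 1 returns a $10(T+1)\eta$-optimal policy. The number of samples per state-action pair is*

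$$O\Big(\Big(\frac K{\eta^2}+DS^2\Big)\log\frac{SAK}\delta+(S+K)\,\Lambda\log\frac{SAK\Lambda}\delta\Big).$$

The algorithm needs to know neither $T$ nor $D$. Inserting the bound on $T$ from Lemma 2 gives the following.

**Corollary 1.** *For every target and every $\varepsilon\in(0,1)$, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ from*

$$\widetilde O\Big(\frac{SA\min\{H,S^2\}}{\varepsilon^2}+DS^3A+S^2A\log\log (3H)\Big)$$

*samples.*

The three terms pay for (i) measuring the drifts, (ii) building the coarse model and (iii) finding suitable sources. Only the first grows polynomially in $1/\varepsilon$. Only the third is unbounded as $\gamma\to1$.

The next theorem shows that the first term is optimal and that the factor $\log\log H$ cannot be removed.

**Theorem 2.** *Let $S\ge5$, $A\ge2$ and $\varepsilon\le2^{-9}$. Consider any learner that may choose its sources freely.*

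*(a) Let $L$ be a positive multiple of $4$ with $L\le\min\{S-1,\sqrt H/2\}$. If the learner succeeds on all targets with $T\le L$ and $D\le2$, then $N\ge c\,SAL^2/\varepsilon^2$.*

*(b) If $H\ge2^{16}$ and the learner succeeds on all targets, then $N\ge\log_2\log_2H-3$.*

Suppose in addition that $H\ge64$, $\varepsilon\le S^{-1/2}$ and $\log\log H\le S/\varepsilon^2$. The minimax sample complexity with freely chosen sources is then

$$\widetilde\Theta\Big(\frac{SA\min\{H,S^2\}}{\varepsilon^2}\Big).$$

The lower bound is part (a) with the largest admissible $L$. The upper bound is Corollary 1 when $H\ge S^2$. When $H<S^2$, it is the $\widetilde O(SAH/\varepsilon^2)$ bound of Li et al. (2020) for target samples, which holds for all $\varepsilon\in(0,1]$.

In the worst case, then, the target is as good as any of its reweightings up to $H\approx S^2$. Beyond that point, a well-chosen source sample is worth about $H/S^2$ target samples.

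Since the horizon is almost free, we can also dispense with discounting.

**Corollary 2.** *Suppose all nonzero transition probabilities are at least a known $p_{\min}$. The MDP may be multichain. With probability at least $1-\delta$, a policy whose long-run average reward is within $\varepsilon$ of optimal from every state can be found from*

$$\widetilde O\big(S^3A/\varepsilon^2+DS^3A+S^2A\log\log(3/p_{\min})\big)$$

*samples.*

The saving is not confined to finite state spaces. We use the anchor model of Yang & Wang (2019), for which the minimax rate with target samples is $\widetilde\Theta(dH/\varepsilon^2)$.

**Theorem 3.** *Let the state space be any measurable space, with finitely many actions and a known reward. Suppose that*

$$P(\cdot|x)=\sum_{j=1}^d\lambda_j(x)P(\cdot|x_j)$$

*for known pairs $x_1,\dots,x_d$ and known probability vectors $\lambda(x)$. With freely chosen sources, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ from $\widetilde O(d^7\varepsilon^{-2}\log (3H))$ samples. Here $\widetilde O$ hides powers of the logarithms of $d$, $1/\varepsilon$, $1/\delta$ and $\log(3H)$.*

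We do not claim that the power of $d$ or the factor $\log H$ is optimal.

## 5. Estimation of Importance Weights

So far the learner has chosen the weights. We now consider a single source that is given in advance.

With a tabular hypothesis space and known rewards, IWFQI is value iteration on the self-normalized weighted empirical kernel $\widehat P$. Run to convergence, it returns an optimal policy for $\widehat P$. The following perturbation bound therefore applies to it.

**Lemma 3.** *Let $\widehat P$ be a kernel with $|\widehat P(y|x)-P(y|x)|\le\eta P(y|x)+\zeta$ for all $x,y$, where $\eta\le1/(4S)$. Every optimal policy for $\widehat P$ is $(8S\eta+4SH\zeta)$-optimal for the target.*

For example, suppose the ideal weights are known and the source gives probability at least $q$ to every transition that the target can make. By Chernoff's bound, IWFQI with $n$ samples per pair has error $O\big(S\sqrt{\log(SA/\delta)/(qn)}\big)$ with probability at least $1-\delta$. This holds for all $\gamma$ at once.

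**Tempered sources.** A simple way to make rare transitions common is to raise the noise. For a known $\beta\in(0,1]$, let the source be

$$q_\beta(y|x)\propto P(y|x)^\beta.$$

This is the finite-state analogue of dividing the covariance of Gaussian noise by $\beta$. The ideal weights are proportional to $q_\beta^{1/\beta-1}$ and are unknown. We estimate them by $\widehat q^{\,1/\beta-1}$, where $\widehat q$ is the empirical source kernel. No separate target samples are used.

**Theorem 4.** *(a) Let $\beta\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$. Tabular IWFQI with these estimated weights, run to convergence, is $\varepsilon$-optimal with probability at least $1-\delta$ once the number of source samples per pair is at least*

$$c\,\frac{DS^2}{\beta^2\varepsilon^2}\Big(\frac{S^2H}\varepsilon\Big)^{\beta}\log\frac{SA}\delta.$$

*(b) Let $H\ge2$ and $\varepsilon\le1/64$. Suppose a learner samples only from tempered sources, choosing $\beta$ adaptively from a set $\mathcal B\subseteq(0,1]$. If it succeeds on all targets with three states and two actions, then*

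$$N\ge\frac c{\varepsilon^2}\,\inf_{\beta\in\mathcal B}\frac{H^\beta}{\beta^2}.$$

The exponent of the horizon is thus the inverse temperature. At $\beta=1$ we recover the linear cost of target samples. At $\beta=1/10$ the cost is of order $H^{1/10}$. For large $H$, the best choice is $\beta\asymp1/\log H$, which costs $\log^2H$. The two parts match in $H$ and $\beta$, but not in the other parameters.

## 6. Related Work

Tirinzoni et al. (2018) introduced IWFQI and bounded its error through the second moment of the weights. More recently, Chen et al. (2026) reweight Bellman targets for online transfer, and Wu et al. (2026) study tabular learning with offline data from shifted dynamics. Wagenmaker et al. (2024) obtain an exponential gain over naive exploration by learning exploratory policies in a simulator. In all these works the sources supply additional data. We charge for every source sample and still beat all algorithms that sample the target.

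The rate $SAH/\varepsilon^2$ for a generative model is due to Azar et al. (2013), Sidford et al. (2018) and Li et al. (2020). For multichain average-reward MDPs, Zurek & Chen (2024) obtain the optimal rate in terms of the bias span and a transient time. Neither quantity is bounded in terms of $S$ and $A$. Our bounds avoid them by using a stronger form of access.

Changing the dynamics to expose rare events is classical in simulation. Shahabuddin (1994) obtains bounded relative error for reliability models. Kollman et al. (1999) adapt the sampling law to the current value estimate, an idea that Algorithm 1 shares. Both evaluate a chain whose probabilities are known. Sørensen & Voter (2000) extrapolate molecular dynamics from a higher temperature.

The closest works in RL are those of Frank et al. (2008) and Ciosek & Whiteson (2017). They adjust the frequency of rare events in a simulator and correct with importance weights to reduce variance. To our knowledge, the minimax cost of control with unknown probabilities and freely chosen reweightings had not been determined.

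Several of our tools have precedents.

- The stability of Markov chains and games under relative perturbations is known (O'Cinneide, 1993; Solan, 2003). Lemma 3 is a version of these results and we do not claim it as new.
- Lemma 2 is a discrete form of the Tanaka argument for local times. Its role is to let us measure drifts in place of whole rows.
- Correcting a value estimate with a coarse model follows variance-reduced value iteration (Sidford et al., 2018) and operator splitting (Rakhsha et al., 2022).
- Our sampling model is a weighted form of conditional sampling (Canonne et al., 2015). Bisection on a logit bias appears in Morris et al. (2024).

## 7. Conclusions

We have shown that the target need not be the best task from which to learn the target. When the learner can sample from reweightings of a finite MDP, the horizon in the leading term is replaced by the squared value variation. This is $O(\min\{H,S^2\})$, and no choice of reweightings does better. A single noisier source with estimated weights already reduces the dependence on the horizon to $\log^2H$.

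The results require sampling at arbitrary pairs and a known form for the relation between source and target. They do not cover arbitrary logged tasks. We also leave open whether the term $DS^3A$ is necessary, and whether Theorem 3 extends to linear MDPs without anchors.

## A. Proofs of Theorems

The lower bounds use one standard fact. Two Bernoulli laws whose log-odds differ by $\Delta$ have KL divergence at most $\Delta^2/8$, because the log-partition function has second derivative at most $1/4$. We also use $\log\frac{1+\kappa}{1-\kappa}\le\frac{16}7\kappa$ for $0\le\kappa\le1/8$.

### A.1. Proof of Lemma 1

There are $O(\Lambda)$ tests. By Hoeffding's inequality, $O(\log(\Lambda/\delta))$ samples per test make all of them accurate with probability at least $1-\delta/2$. A high index then has $a_j\ge3/8$. A low index has $a_j\le5/8$, that is, $2^j\mu\le5/3$.

If $J$ is low, then $\mu\le\zeta$ and the answer $0$ is correct. This branch is always taken when $\mu=0$.

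Otherwise the selected index has $2^j\mu\le10/3$, so $a_j\in[3/8,10/13]$. Let $\widehat a$ be the average of $1-1/g_j$ over the fresh samples. Then

$$\widehat\mu=2^{-j}\frac{\widehat a}{1-\widehat a},\qquad\mu=2^{-j}\frac{a_j}{1-a_j}.$$

With $O(\eta^{-2}\log(1/\delta))$ samples, $|\widehat a-a_j|\le\eta/20$ with probability at least $1-\delta/2$. The log-odds function is $7$-Lipschitz on $[0.35,0.8]$. Hence $|\log(\widehat\mu/\mu)|\le7\eta/20$, which gives $|\widehat\mu-\mu|\le\eta\mu$. ∎

### A.2. Proof of Lemma 2

Let $v_0=F(s)$. The summand of $\Psi$ with $z=s$ satisfies

$$\min\{v,v_0\}-v_0=\tfrac12(v-v_0)-\tfrac12|v-v_0|.$$

Every other summand is concave and has a supergradient in $[0,1]$ at $v_0$. Hence

$$\Psi(v)-\Psi(v_0)\le\sigma(v-v_0)-\tfrac12|v-v_0|$$

for some $\sigma\in[0,S]$. Averaging over $v=F(y)$ gives (3).

Now sum (3) along a trajectory. The left side telescopes to the expected terminal value of $\Psi\circ F$, minus $\Psi(F(s))$. The function $\Psi$ is nondecreasing and $S$-Lipschitz, so this difference is at least $\Psi(0)-\Psi(F(s))\ge-SF(s)_+$. Since $\sigma b_x(F)\le S\,b_x(F)_+$, we obtain (4).

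Taking $F=V^*$, for which $b(V^*)\le0$, gives $T\le2S$. Finally,

$$m_x(V^*)^2\le\sum_yp_x(y)\big(V^*(y)-V^*(s)\big)^2=b_x\big((V^*)^2\big)-2V^*(s)\,b_x(V^*).$$

The first term on the right sums to at most $1$. By (1), the second sums to at most $2$. As $\langle1\rangle^\pi=H$, the Cauchy–Schwarz inequality gives $T\le\sqrt{3H}$. ∎

### A.3. Proof of Theorem 1

*The calls are well defined.* Suppose $\|V_k\|_\infty\le B_k$. Then the functions passed to $\mathrm{Mean}$ lie in $[0,1]$, and $|\widehat b_x|\le2B_k$. Evaluating (2) at a maximizer and at a minimizer of $U$ gives $\|U\|_\infty\le2HB_k$. Hence $\|V_{k+1}\|_\infty\le B_{k+1}$.

Each pair has $S$ calls at accuracy $\eta_0$, of which at most $D$ reach Step 3, and $2K$ calls at accuracy $\eta$. Since $\log\log(1/\zeta)=O(\Lambda)$, Lemma 1 gives the sample count. From now on, assume that all calls are accurate.

*The error of one round.* Extend $U$ by zero at the terminal points. The expression in braces in (2) differs from $b_x(V_k)+b_x(U)=b_x(V_{k+1})$ by at most

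$$\eta\,m_x(V_k)+4B_k\zeta+\eta_0\,m_x(U)+4SHB_k\zeta.$$

By the choice of $\zeta$, this is at most

$$e_x:=\eta\,m_x(V_k)+\eta_0\,m_x(U)+\eta/H.$$

Therefore

$$b_x(V_{k+1})\le e_x\ \text{ for all }x,\qquad b_x(V_{k+1})\ge-e_x\ \text{ for }x=(s,\pi_{k+1}(s)).\tag{5}$$

*A potential.* Let $E_k=V_k-V^*$ and $G^\pi=V^*-V^\pi$. By (1), $G^\pi=\langle-b(V^*)\rangle^\pi$. Define

$$u_k=\max_{\pi,s}\Big\{\eta_0\langle m(E_k)\rangle^\pi(s)-\tfrac18G^\pi(s)\Big\},\qquad\alpha_k=\eta(T+1)+2u_k+u_{k+1}.$$

Each $u_k$ is finite because $\gamma<1$. It is nonnegative because an optimal policy is included in the maximum.

Motion is subadditive, so $m(V_k)\le m(V^*)+m(E_k)$ and $m(U)\le m(E_k)+m(E_{k+1})$. Together with $\eta\le\eta_0$, this yields

$$\langle e\rangle^\pi\le\alpha_k+\tfrac38G^\pi\qquad\text{for every }\pi.\tag{6}$$

Apply (1) to $V_{k+1}$ and use (5) and (6). For an optimal policy, we get $-E_{k+1}\le\alpha_k$. For $\pi_{k+1}$, we get $E_{k+1}+\frac58G^{\pi_{k+1}}\le\alpha_k$. Thus

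$$|E_{k+1}|\le\alpha_k,\qquad G^{\pi_{k+1}}\le\tfrac{16}5\alpha_k.\tag{7}$$

*Contraction.* The function $E_{k+1}$ vanishes at the terminal points. By (5), $b_x(E_{k+1})_+\le e_x-b_x(V^*)$. Since $2S\eta_0=1/12$, inequalities (4), (6) and (7) give, for every $\pi$,

$$\eta_0\langle m(E_{k+1})\rangle^\pi\le\tfrac1{12}\Big(2\alpha_k+\tfrac{11}8G^\pi\Big)\le\tfrac16\alpha_k+\tfrac18G^\pi.$$

So $u_{k+1}\le\alpha_k/6$, which rearranges to

$$5u_{k+1}\le\eta(T+1)+2u_k.$$

Since $\langle m(V_0)\rangle^\pi\le1$, we have $u_0\le\eta_0(2S+1)\le1/8$. By induction,

$$u_k\le\tfrac13\eta(T+1)+\tfrac18(2/5)^k.$$

It follows that

$$\alpha_k\le\tfrac65\big(\eta(T+1)+2u_k\big)\le2\eta(T+1)+\tfrac3{10}(2/5)^k.$$

At $k=K-1$ the last term is at most $\eta$. By (7), $G^{\pi_K}\le\frac{48}5\eta(T+1)\le10\eta(T+1)$. ∎

### A.4. Proof of Theorem 2(a)

*The targets.* Let $\kappa=256\varepsilon/L$, so that $\kappa L\le1/2$ and $\kappa\le1/8$. Take a walk on $\{0,\dots,L\}$ with absorbing ends and reward $i/L$ at state $i$. At each interior state $i$, one *good* action $a_i$ moves up or down with equal probability. Every other action moves up with probability $(1-\kappa)/2$ and down otherwise.

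Use $\lfloor(S-2)/(L-1)\rfloor$ copies of the walk, sharing the two ends. Make any remaining states absorbing, with reward $0$. Draw the good actions independently and uniformly.

The function $i/L$ has drift $0$ under good actions and $-\gamma\kappa/L$ under the others. Hence $V^*(i)=i/L$.

Let $X_t$ be the position of the walk. In the interior, $X_t(L-X_t)$ decreases in expectation by at least $1-\kappa L\ge1/2$ per step. The expected absorption time is therefore at most $L^2/2$ under any policy. In particular, $T\le L/2+1\le L$.

*A good policy finds most good actions.* Let $\pi$ be $\varepsilon$-optimal, and start at the state $L/2$ of one copy. Let $\tau$ be independent of the walk, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Then

$$\mathbb EX_\tau/L=V^\pi(L/2)\ge\tfrac12-\varepsilon,\qquad\Pr(0<X_\tau<L)\le\frac{L^2}{2H}\le\tfrac18.$$

So $\Pr(X_\tau=L)\ge1/4$.

Call the states $i\in I=\{L/2,\dots,3L/4-1\}$ *marked*, and let $\nu_i=\sum_t\gamma^t\Pr(X_t=i)$. The process $(X_t-i)_+$ starts at zero. Its expected increment is at most $\frac12\mathbf 1\{X_t=i\}$. Hence

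$$\tfrac12\gamma\nu_i\ge\mathbb E(X_\tau-i)_+\ge L/16.$$

By (1),

$$\varepsilon\ge\frac{\gamma\kappa}L\sum_{i\in I}\nu_i\big(1-\pi(a_i|i)\big)\ge\frac\kappa8\sum_{i\in I}\big(1-\pi(a_i|i)\big).$$

The average of $\pi(a_i|i)$ over the marked states of each copy is thus at least $7/8$.

*Sources do not help to find them.* There are $M\ge(S-2)/8$ marked states in all. Let $N_i$ be the number of samples drawn at state $i$, and set $n_0=8N/M$. At most $M/8$ marked states have $N_i>n_0$. With $\pi$ the learner's output, put

$$Y_{i,a}=\pi(a|i)\,\mathbf 1\{N_i\le n_0\}.$$

Since the learner succeeds, the average of $\mathbb EY_{i,a_i}$ over marked states is at least $\frac78\cdot\frac34=\frac{21}{32}$.

Fix a marked state $i$ and the good actions at all other states. Stop the learner if it is about to exceed $n_0$ samples at $i$. Each $Y_{i,a}$ is determined by this stopped run. Let $\mathbb P_a$ be the law of the run when $a_i=a$, and $\mathbb P_0$ its law when $i$ has no good action.

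Reweighting adds the same constant to the log-odds of moving up under both laws. A sample at $(i,a)$ therefore contributes at most $\kappa^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$, whichever source is used. Other samples contribute nothing. Thus $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\kappa^2n_0$. Since $\sum_aY_{i,a}\le1$, the inequalities of Pinsker and Jensen give

$$\frac1A\sum_a\mathbb E_aY_{i,a}\le\frac1A+\kappa\sqrt{\frac{n_0}{2A}}.$$

Average over the other good actions and over $i$, and use $A\ge2$. We find $n_0\ge A/(21\kappa^2)$. Hence $N=Mn_0/8\ge c\,SAL^2/\varepsilon^2$. ∎

### A.5. Proof of Theorem 2(b)

Take three states $s_0,u,v$ with reward $1/2$, and absorbing states *win* and *lose* with rewards $1$ and $0$. Any further states are absorbing.

- At $s_0$, one action leads to $u$ and the others stay.
- From $u$, every action leads to *win* with probability $p$ and otherwise to $v$.
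- From $v$, every action leads to *lose* with probability $q$ and otherwise to $u$.

Let $J=\lfloor\log_4H\rfloor-3$. For $k=1,\dots,J$, the target $(k,+)$ has $(p,q)=(4^{-k},4^{-k-1})$. The target $(k,-)$ has these values swapped.

The probability of winning from $u$ is $p/(p+q-pq)$. It is at least $4/5$ in $(k,+)$ and at most $4/19$ in $(k,-)$. The expected absorption time is at most $2\cdot4^k\le H/32$. So the value of $u$ is within $1/64$ of the winning probability. It is therefore at least $3/4$ in $(k,+)$ and at most $1/4$ in $(k,-)$.

The value of a policy at $s_0$ is $\frac12+t\,(V^*(u)-\frac12)$, where $t\in[0,\gamma]$ depends only on the policy. Its losses on the two targets sum to at least $\gamma/4>2\varepsilon$. No policy is $\varepsilon$-optimal for both. The laws of the learner's output must then be at total variation distance at least $3/4$, for every $k$.

Fix the learner's internal randomness. Each sample has at most two outcomes, so the learner is a decision tree with fewer than $2^N$ query nodes. At a node that queries $u$ or $v$, the probability of the absorbing outcome is an increasing function $\varphi$ of $p$ or $q$, with values in $[0,1]$. At other nodes the answer does not depend on the target.

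Coupling the answers node by node bounds the distance for the pair $(k,\pm)$ by

$$\sum_{\text{nodes}}\big(\varphi(4^{-k})-\varphi(4^{-k-1})\big).$$

For each node, the sum over $k$ telescopes to at most $1$. Averaging over the internal randomness gives $3J/4\le2^N$. Finally, $J\ge\frac14\log_2H$ when $H\ge2^{16}$. ∎

### A.6. Proof of Corollary 2

Fix a deterministic stationary policy, with transition matrix $P_\pi$, reward $r_\pi$ and average-reward vector $\rho$. Choose one state in each recurrent class, and let $\tau\geq 0$ be the hitting time of this set. From any state, the set is hit within $S$ steps with probability at least $p_{\min}^S$. Hence

$$h(s)=\mathbb E_s\sum_{t<\tau}(r_\pi-\rho)(s_t)$$

satisfies $\|h\|_\infty\le Sp_{\min}^{-S}$.

It also solves $(I-P_\pi)h=r_\pi-\rho$. At the chosen states this holds because $r_\pi-\rho$ has zero expected sum over a return cycle. Since $P_\pi\rho=\rho$,

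$$\|V^\pi-\rho\|_\infty=\frac1H\Big\|\sum_{t\ge0}\gamma^tP_\pi^t(I-P_\pi)h\Big\|_\infty\le\frac{2\|h\|_\infty}H.$$

For $H=8Sp_{\min}^{-S}/\varepsilon$, this is at most $\varepsilon/4$. A finite MDP has a deterministic stationary policy that maximizes the average reward from every state (Puterman, 1994, Chapter 9). It now suffices to apply Corollary 1 with this $H$ and accuracy $\varepsilon/2$. ∎

### A.7. Proof of Theorem 3

*A chain on the anchors.* For $\theta\in\mathbb R^d$, let $Q_\theta(x)=r(x)/H+\gamma\,\lambda(x)\cdot\theta$, and let $\pi_\theta$ be greedy for $Q_\theta$. For an anchor $k$ and a deterministic policy $\pi$, let $\bar r$ and $\bar\lambda_j$ be the means of $r(y,\pi(y))$ and $\lambda_j(y,\pi(y))$ under $y\sim P(\cdot|x_k)$.

These numbers define a row of a terminating chain on $\{1,\dots,d\}$. Give $\theta$ the terminal values $1$ and $0$. Its drift along this row is

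$$b_{k,\pi}(\theta)=\frac{\bar r-\theta_k}H+\gamma\sum_j\bar\lambda_j(\theta_j-\theta_k)=\mathbb E\,Q_\theta(y,\pi(y))-\theta_k.$$

We write $m_{k,\pi}(\theta)$ for its motion. For every $k$, the drift is maximized by $\pi=\pi_\theta$.

Let $\theta^\pi_k$ and $\theta^*_k$ be the means of $V^\pi$ and $V^*$ under $P(\cdot|x_k)$. They are the fixed points of the monotone $\gamma$-contractions $\theta\mapsto\theta+b_{\cdot,\pi}(\theta)$ and $\theta\mapsto\theta+b_{\cdot,\pi_\theta}(\theta)$. Hence, for $z\ge0$,

$$b_{\cdot,\pi_\theta}(\theta)\le z\ \Rightarrow\ \theta^*\le\theta+Hz,\qquad b_{\cdot,\pi_\theta}(\theta)\ge-z\ \Rightarrow\ \theta^{\pi_\theta}\ge\theta-Hz.\tag{8}$$

Set $\eta=\varepsilon/(26d^2)$. To *measure* a policy, use Lemma 1 at every anchor. Estimate $\bar r$ to within $\eta$, and each $\bar\lambda_j$ to within $\eta\bar\lambda_j+\eta/(2dH)$. Substituting these estimates in the first expression for the drift gives an affine function $\widehat b_{k,\pi}$. When all calls are accurate, the estimated $\bar\lambda_j$ sum to at most $2$, and

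$$|\widehat b_{k,\pi}(\theta)-b_{k,\pi}(\theta)|\le\eta\,m_{k,\pi}(\theta)+2\eta/H\qquad\text{for all }\theta\in[0,2]^d.\tag{9}$$

*Absorbing the error.* For $\theta\in[0,2]^d$, let

$$\Psi(v)=\sum_j\min\{v,\theta_j\},\qquad\Phi(v)=\Psi(v)-v\Psi(1),\qquad\theta^\pm_k=\theta_k\pm4\eta\,\Phi(\theta_k).$$

The function $\Phi$ vanishes at $0$ and $1$ and is $d$-Lipschitz. So the terminal values are unchanged, and $\|\theta^\pm-\theta\|_\infty\le8d\eta$.

Inequality (3), applied to the chain on the anchors, gives $b(\Phi\circ\theta)\le\sigma b(\theta)-\frac12m(\theta)$ with $|\sigma|\le d$. Hence

$$b(\theta^+)\le(1+4\eta\sigma)b(\theta)-2\eta m(\theta),\qquad b(\theta^-)\ge(1-4\eta\sigma)b(\theta)+2\eta m(\theta).$$

Both factors $1\pm4\eta\sigma$ lie in $[0,2]$. With (9), we get

$$\widehat b_{k,\pi}(\theta)\le0\ \Rightarrow\ b_{k,\pi}(\theta^+)\le\frac{4\eta}H,\qquad\widehat b_{k,\pi}(\theta)\ge0\ \Rightarrow\ b_{k,\pi}(\theta^-)\ge-\frac{4\eta}H.\tag{10}$$

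*The algorithm.* We use the center-of-gravity method, starting from the body $[0,2]^d$. In each round, let $\theta$ be the centroid of the current body. Measure the policy $\pi=\pi_{\theta^+}$ and record all $d$ functions $\widehat b_{k,\pi}$.

- If $\widehat b_{k,\pi}(\theta)>0$ for some $k$, intersect the body with $\{\widehat b_{k,\pi}\le0\}$.
- Otherwise call $\theta$ *accepted*, and keep only the points whose coordinate sum is at most that of $\theta$.

By (8) and (10), every accepted $\theta$ satisfies

$$\theta^*\le\theta^++4\eta\le\theta+8d\eta+4\eta.\tag{11}$$

Each side of a hyperplane through the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960). Put $\omega=\eta/(2H)$. After at most $\lceil3d\log(1/\omega)\rceil$ rounds, the volume is below $\omega^d$, and we stop.

After normalization, the recorded rows form a finite terminating MDP. Let $\widehat\theta\in[0,1]^d$ be its optimal value. For each $k$, the largest recorded $\widehat b_{k,\pi}(\widehat\theta)$ is zero. The output is $\widehat\pi=\pi_{\widehat\theta^-}$. By (10), the maximality of the greedy drift, and (8),

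$$\widehat\theta^--4\eta\le\theta^{\widehat\pi}\le\theta^*.\tag{12}$$

*Correctness.* Consider the box $\widehat\theta+\eta\mathbf 1+[0,\omega]^d\subseteq[0,2]^d$. On this box, every recorded function is at most $-\eta/H+2\omega=0$. The box has volume $\omega^d$, so one of its points was removed in an accepting round. The centroid $\theta$ of that round satisfies

$$\sum_k\theta_k\le\sum_k\widehat\theta_k+2d\eta.$$

By (12), the vector $\theta^*-\widehat\theta^-+4\eta\mathbf 1$ is nonnegative. By (11), its coordinates sum to at most $d(16d+10)\eta\le\varepsilon$. Each coordinate is therefore at most $\varepsilon$. Since $\widehat\pi$ is greedy for $\widehat\theta^-$, at every state

$$V^*-V^{\widehat\pi}\le\gamma\max_k(\theta^*_k-\widehat\theta^-_k)+\gamma\max_k(\widehat\theta^-_k-\theta^{\widehat\pi}_k)\le\gamma(\varepsilon-4\eta)+4\gamma\eta\le\varepsilon.$$

There are $O(d^3\log(dH/\varepsilon+2))$ calls to $\mathrm{Mean}$, each at relative accuracy of order $\varepsilon/d^2$. Lemma 1 and a union bound give the stated count. ∎

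## B. Tempered Sources: Proofs

### B.1. Proof of Lemma 3

Let $\widehat V\in[0,1]^{\mathcal S}$ be the optimal value for $\widehat P$. Its drifts under $P$ and under $\widehat P$ differ by at most $e_x=\eta\,m_x(\widehat V)+S\zeta$. Hence $b_x(\widehat V)\le e_x$ for all $x$, and $b_x(\widehat V)\ge-e_x$ for the actions that are optimal under $\widehat P$.

By (4), for every $\pi$,

$$\langle e\rangle^\pi\le2S\eta\big(1+\langle e\rangle^\pi\big)+SH\zeta.$$

As $2S\eta\le1/2$, we obtain $\langle e\rangle^\pi\le4S\eta+2SH\zeta$. Apply (1) to $\widehat V$, once with an optimal policy for $P$ and once with an optimal policy for $\widehat P$. Subtracting the two gives the claim. ∎

### B.2. Proof of Theorem 4

*(a)* Put $\eta=\varepsilon/(56S)$, $\zeta=\eta/(2SH)$ and $\xi=\beta\eta/2$. Fix $x$ and write

$$p_y=P(y|x),\qquad Z=\sum_yp_y^\beta\le D,\qquad q_y=p_y^\beta/Z.$$

The stated sample size is of order $D\zeta^{-\beta}\xi^{-2}\log(SA/\delta)$. By Chernoff's bound, with probability at least $1-\delta$, the following hold for all $x$ and $y$:

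- if $p_y\ge\zeta$, then $|\widehat q_y-q_y|\le\xi q_y$;
- if $p_y<\zeta$, then $\widehat q_y\le(1+\xi)\zeta^\beta/Z$.

Let $u_y=(Z\widehat q_y)^{1/\beta}$. Both $(1-\xi)^{1/\beta}$ and $(1+\xi)^{1/\beta}$ lie in $[1-\eta,1+\eta]$. So $|u_y-p_y|\le\eta p_y+2\zeta$ in either case. Summing over $y$ gives $|\sum_yu_y-1|\le2\eta$.

The weighted empirical kernel is $\widehat P(y|x)=u_y/\sum_{y'}u_{y'}$. Hence

$$|\widehat P(y|x)-p_y|\le6\eta p_y+4\zeta.$$

By Lemma 3, the loss is at most $48S\eta+16SH\zeta\le56S\eta=\varepsilon$.

*(b)* Let $\kappa=8\varepsilon$. Take a state $s_0$ with reward $1/2$ and two absorbing states with rewards $1$ and $0$. Both actions leave $s_0$ with probability $1/H$. On leaving, the good action reaches reward $1$ with probability $(1+\kappa)/2$, and the other with probability $(1-\kappa)/2$. The two targets differ in which action is good.

A policy that plays the good action with probability $t$ loses

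$$\frac\gamma{1+\gamma}\,\kappa(1-t)\ge\frac{\kappa(1-t)}3$$

at $s_0$. An $\varepsilon$-optimal policy has $t\ge5/8$, so it identifies the target.

Under the source $q_\beta$, the probability of leaving $s_0$ is the same for both targets. It is at most $2H^{-\beta}/(1-1/H)^\beta\le4H^{-\beta}$. Given that a sample leaves, the log-odds of its two outcomes differ between the targets by $2\beta\log\frac{1+\kappa}{1-\kappa}$. One sample therefore contributes at most $11\kappa^2\beta^2H^{-\beta}$ to the KL divergence.

Success on both targets requires total variation distance at least $3/4$. By Pinsker's inequality, the total divergence is then at least $9/8$. The chain rule gives

$$\tfrac98\le11\,N\kappa^2\sup_{\beta\in\mathcal B}\beta^2H^{-\beta},$$

which is the claim. ∎
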